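# Sharp Minimax Risk for Learning with Private Labels, With or Without Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning of conditional distributions over $M$ labels when each label is seen only through a known noisy kernel. For randomized response and a class of $K$ hypotheses containing the truth, Wu, Wang, Grama and Szpankowski (2023) showed that the worst-case KL-risk over $T$ rounds is $\sqrt{T\log K}$ up to a factor logarithmic in $T$. They left misspecified classes and general kernels open. We show that, for *every* locally private kernel, the worst-case risk is $(1+o(1))\,T\,G(\log K/T)$ as $K\to\infty$, uniformly in $T$. Here $G$ is a single-letter function derived from the *privacy funnel* of the kernel. The upper bound holds as a regret bound for *arbitrary* labels, while the lower bound uses a well-specified class and i.i.d. features. For randomized response, we determine the risk up to universal constants for all $T,K,M$ and all noise levels $\eta$. For binary labels and $1\ll\log K\ll T$, it equals $(1.138\ldots+o(1))\sqrt{\eta(1-\eta)T\log K}/(1-2\eta)$.

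## 1. Introduction

Suppose a health agency must forecast the probabilities of several outcomes for each arriving patient. The patient's features are visible, but the outcome is reported through randomized response (Warner, 1965) or another fixed privacy mechanism. The agency has $K$ candidate models, and quite possibly none of them is correct. How much worse than the best candidate must its forecasts be on the true outcomes, which it never sees?

Wu et al. (2023) introduced this problem under the assumption that the class $\mathcal F$ of candidates contains the truth. For randomized response with flip probability $\eta$ and $|\mathcal F|=K$, their main theorem bounds the cumulative KL-risk by

$$O\!\left(\frac{\log(MT)\sqrt{T\log K}}{c}\right),\qquad c=1-\frac{M\eta}{M-1}.\tag{1}$$

It also gives a lower bound $\Omega(\sqrt{T\log K})$ for $M=2$ and $\eta\ge1/4$. Their upper bound compares the clean and noisy divergences from the true hypothesis. They point out that such comparisons may fail for misspecified classes, and leave that case open together with the case of general kernels.

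**Our contributions.** We address both questions and close the gap in (1).

(i) For every $\epsilon$-private kernel, we determine the worst-case risk up to a relative error $5\sqrt{(2+\epsilon+\log M)/\log K}$, which does not depend on $T$ (Theorem 3.1). The same formula describes the regret under arbitrary labels. Thus misspecification has no first-order cost in the worst case.

(ii) For randomized response, we replace (1) by $(2\log K+1.14\sqrt{(1-c)T\log K})/c$, with no assumption on the labels. We find the order of the risk in every parameter regime (Theorem 3.7). We also find its leading constant, exactly for $M=2$ and within a factor $(M+1)/(M-1)$ in general (Theorem 3.8).

(iii) We give a closed-form predictor with a high-probability guarantee against adaptive adversaries, again without a $\log T$ factor (Theorem 3.9). It extends to infinite classes by covering.

**Related work.** Sima et al. (2024) let the learner design the mechanism and obtain $\tilde\Theta(\sqrt{KT}/\epsilon)$ for well-specified classes with unbounded label sets. Our kernel is given, as in Wu et al. (2023). Lee et al. (2026, Lemma 7) compare clean and noisy squared Hellinger distances by an inequality of the same shape as (6) below. They obtain rates up to constants for well-specified imitation learning under that bounded loss.

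Weissman & Merhav (2001) predict individual sequences from noisy observations using unbiased loss estimates, and Raginsky et al. (2012) treat exponential families. The standard analysis of such estimates scales with the range of the loss, which is of order $\log T$ for log-loss truncated at probability $1/T$.

Our first algorithm specializes the algorithmic information ratio method of Xu & Zeevi (2023), which builds on Russo & Van Roy (2016), Lattimore & György (2021) and Foster et al. (2022). That design principle is theirs. Our contribution is to prove that it attains the exact first-order risk here and to evaluate that risk. The privacy funnel is due to Makhdoumi et al. (2014), and our evaluation uses convex envelopes in the manner of Witsenhausen & Wyner (1975). Our lower bound adapts the random coding argument of channel resolvability (Han & Verdú, 1993). The idea of placing hard instances near probability zero comes from Wu et al. (2023).

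## 2. Problem Formulation

Let $\mathcal X$ be a feature space and $\mathcal Y=[M]$ with $M\ge2$. Write $\Delta(\mathcal Y)$ for the distributions on $\mathcal Y$. A hypothesis class is a set $\mathcal F$ of maps $p:\mathcal X\to\Delta(\mathcal Y)$. Logarithms are natural.

A kernel $W$ sends a label $y$ to an output $z$ in a finite set with probability $W(z|y)$. For $v\in\mathbb R^M$, put $(Wv)[z]=\sum_yW(z|y)v[y]$. We assume that $W$ is *$\epsilon$-private* for some finite $\epsilon$, meaning $W(z|y)\le e^\epsilon W(z|y')$ for all $y,y',z$. After deleting outputs that never occur, all entries of $W$ are positive.

**Example 2.1** (Randomized response). For $0<\eta<(M-1)/M$, the kernel $\mathcal K_\eta$ keeps the label with probability $1-\eta$ and otherwise reports a uniformly chosen different label. Hence

$$(\mathcal K_\eta p)[z]=c\,p[z]+\frac bM,\qquad b=\frac{M\eta}{M-1},\quad c=1-b .$$

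**Online learning with private labels.** In round $t$, the predictor sees $\mathbf x_t$ and announces $\hat p_t\in\Delta(\mathcal Y)$. Nature chooses $y_t$, and the predictor receives only a fresh sample $z_t\sim W(\cdot|y_t)$.

In the *well-specified* setting, $y_t\sim p(\mathbf x_t)$ for some $p\in\mathcal F$. For a family $\mathcal P$ of laws of $\mathbf x^T$, the minimax KL-risk is

$$r_T^{\mathsf{KL}}(\mathcal F,\mathcal P)=\inf_{\text{predictor}}\ \sup_{p\in\mathcal F,\ \nu\in\mathcal P}\mathbb E\sum_{t=1}^T\mathsf{KL}(p(\mathbf x_t),\hat p_t).$$

**Arbitrary labels.** Now let Nature choose $\mathbf x_t$ and $y_t$ by any randomized rule depending on the past. Define

$$\mathrm{Reg}_T(p)=\sum_{t=1}^T\log\frac{p(\mathbf x_t)[y_t]}{\hat p_t[y_t]},\qquad R_T(\mathcal F)=\inf_{\text{predictor}}\ \sup_{\text{Nature},\ p\in\mathcal F}\mathbb E\,\mathrm{Reg}_T(p).$$

A term with zero numerator is $-\infty$, and predictors must give positive mass to each label that some hypothesis supports.

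On a fixed sequence, this is the regret against the best hypothesis in hindsight. If $y_t\sim p^*(\mathbf x_t)$ for an arbitrary map $p^*$, then $\mathbb E\,\mathrm{Reg}_T(p)$ is the KL-risk of the predictor minus that of $p$, whenever the latter is finite. In particular, $r_T^{\mathsf{KL}}(\mathcal F,\mathcal P)\le R_T(\mathcal F)$.

Taking suprema over all feature spaces and classes, set

$$r_T(K)=\sup_{|\mathcal F|\le K}r_T^{\mathsf{KL}}(\mathcal F,\mathsf{IID}),\qquad R_T(K)=\sup_{|\mathcal F|\le K}R_T(\mathcal F),$$

where $\mathsf{IID}$ is the family of i.i.d. laws. The worst-case risk with adversarial features, which is the subject of (1), lies between these two numbers.

**The funnel function.** An *ensemble* is a finitely supported random element $P$ of $\Delta(\mathcal Y)$. With $\bar P=\mathbb EP$, let

$$I(P)=\mathbb E\,\mathsf{KL}(P,\bar P),\qquad J(P)=\mathbb E\,\mathsf{KL}(WP,W\bar P).$$

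These are the mutual informations between $P$ and, respectively, a clean and a noisy label drawn from it. A *mixture* is a finite list of ensembles $P_v$ with probability weights $\omega_v$. Define

$$G(s)=\sup\Big\{\sum_v\omega_vI(P_v):\ \sum_v\omega_vJ(P_v)\le s\Big\},\qquad s\ge0.$$

This is the inverse of the privacy funnel, maximized over the input law and made concave. It is nondecreasing, with supremum $\log M$.

## 3. Main Results

Throughout, $K\ge2$, $T\ge1$, $L=\log K$ and $s=L/T$.

### 3.1. Finite hypothesis class $\mathcal F$

**Theorem 3.1.** *For every $\epsilon$-private kernel on $M$ labels,*

$$\left(1-5\sqrt{\frac{2+\epsilon+\log M}{\log K}}\right)T\,G\!\left(\frac{\log K}{T}\right)\le r_T(K)\le R_T(K)\le T\,G\!\left(\frac{\log K}{T}\right).$$

**Remark 3.2.** For a fixed kernel, $R_T(K)/r_T(K)\to1$ as $K\to\infty$, uniformly in $T$. Some condition relating $K$ and $M$ is necessary in the lower bound. If $W$ ignores its input, then $G\equiv\log M$, whereas averaging the hypotheses gives $R_T(K)\le T\log K$.

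The predictor applies Bayes' rule to a least favorable model that it recomputes in every round. Fix $\lambda>0$, a positive probability vector $\pi$ on $[K]$, and forecasts $f_1,\dots,f_K\in\Delta(\mathcal Y)$. Let $\Omega=\{(k,y):f_k[y]>0\}$. For a law $\mu$ on $\Omega$, draw $(U,Y)\sim\mu$ and $Z\sim W(\cdot|Y)$, and put

$$\mathcal A(\mu)=\mathbb E\left[\log\frac{f_U[Y]}{\mu_Y[Y]}-\lambda\log\frac{\mu(U|Z)}{\pi(U)}\right].$$

Here $\mu_Y$ is the law of $Y$ and $\mu(k|z)=\Pr[U=k\mid Z=z]$. The function $\mathcal A$ is continuous and concave, since it equals the entropy expression $H(Y)+\lambda H(U|Z)$ plus a linear term.

> **Algorithm 1** Least Favorable Bayesian Predictor
>
> **Input:** $\mathcal F=\{p_1,\dots,p_K\}$ and $\lambda>0$. Let $\pi_1$ be uniform. For $t=1,\dots,T$:
>
> 1. Receive $\mathbf x_t$. Find a maximizer $\mu_t$ of $\mathcal A$ for $\pi=\pi_t$ and $f_k=p_k(\mathbf x_t)$.
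> 2. Predict $\hat p_t=(\mu_t)_Y$.
> 3. Receive $z_t$ and set $\pi_{t+1}(k)=\mu_t(k|z_t)$.

The analysis needs three lemmas, proved in Appendix A.

**Lemma 3.3.** *Suppose $I(P)\le\psi+\lambda J(P)$ for all ensembles, and let $\mu$ maximize $\mathcal A$. For all $(k,y)\in\Omega$ and all $z$, the numbers $\mu_Y[y]$ and $\mu(k|z)$ are positive, and*

$$\log\frac{f_k[y]}{\mu_Y[y]}-\lambda\sum_zW(z|y)\log\frac{\mu(k|z)}{\pi(k)}\le\psi.\tag{2}$$

For the other two lemmas, put $m_z=\min_yW(z|y)$ and

$$\|v\|_W^2=\sum_z\frac{(Wv)[z]^2}{m_z},\qquad \gamma=\sup\Big\{\frac{\|v\|_1}{\|v\|_W}:v\ne0,\ \sum_yv[y]=0\Big\}.$$

We allow $\gamma=\infty$ and then read $\gamma\cdot0$ as $\infty$. Every $(Wp)[z]$ lies in $[m_z,e^\epsilon m_z]$, so Taylor's theorem for $u\log u$ gives

$$\tfrac12e^{-\epsilon}\,\mathbb E\|P-\bar P\|_W^2\le J(P)\le\tfrac12\,\mathbb E\|P-\bar P\|_W^2.\tag{3}$$

For $w\in[0,1]$, define

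$$D_P(w)=\mathbb E\,\mathsf{KL}\big(P,\,wP+(1-w)\bar P\big),\qquad \Sigma(P)=\sum_y\sqrt{\operatorname{Var}P[y]}.$$

Thus $D_P(0)=I(P)$ and $D_P(1)=0$.

**Lemma 3.4.**

1. *$D_P$ is nonincreasing, and $D_P(w)\ge I(P)-\sqrt w\,\Sigma(P)$.*
2. *$\Sigma(P)\le\min\{\sqrt M,\ 2\gamma\sqrt{e^\epsilon J(P)}\}$.*
3. *Some ensemble has $J(P)\le s$ and $D_P(w)\ge\frac{1-w}{4}\min\{1,\gamma\sqrt s\}$ for all $w$.*

**Lemma 3.5.**

1. *If a mixture satisfies $\sum_v\omega_vJ(P_v)\le s$, then for all $w,\beta\in(0,1)$,*
$$r_T(K)\ge T\left(1-\beta-\frac1L\log\frac1{w\beta}-2\sqrt{\frac{2+\epsilon}{L}}\right)\sum_v\omega_vD_{P_v}(w).$$
2. *Every ensemble satisfies $r_T(K)\ge\frac1{56}\min\{T,L/J(P)\}\,D_P(K^{-1/2})$.*

*Proof of Theorem 3.1 (Upper Bound).* Let $\lambda\ge0$ be a supergradient of $G$ at $s>0$, and let $\psi=G(s)-\lambda s$. Every ensemble satisfies $I(P)\le G(J(P))\le\psi+\lambda J(P)$. If $\lambda=0$, then $G(s)=\log M$ and the uniform prediction suffices.

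Otherwise run Algorithm 1 and fix $k$. Let $\xi_t=\log(\pi_{t+1}(k)/\pi_t(k))$, and let $\mathbb E_t$ average over $z_t$ given everything before it, including $y_t$. Summing (2) and using $\sum_t\xi_t\le L$ gives

$$\mathrm{Reg}_T(p_k)\le T\psi+\lambda L+\lambda\sum_{t=1}^T(\mathbb E_t\xi_t-\xi_t).$$

This also holds when some $p_k(\mathbf x_t)[y_t]$ is zero. By privacy, $\mu_t(k|z)$ is within a factor $e^{\epsilon}$ of $\Pr_{\mu_t}[U=k]$ for every $z$. The last sum therefore has bounded martingale increments and mean zero. Finally, $T\psi+\lambda L=TG(s)$. ∎

*Proof of Theorem 3.1 (Lower Bound).* Put $B=2+\epsilon+\log M$ and $d=\sqrt{B/L}$. We may assume $d<1/5$. Take any mixture with $\sum_v\omega_vJ(P_v)\le s$.

Since $G(s)$ may tend to zero as $T$ grows, we must bound the error terms relative to $G(s)$. Lemma 3.4(2), Jensen's inequality and Lemma 3.4(3) at $w=0$ give

$$\sum_v\omega_v\Sigma(P_v)\le2\sqrt{Me^\epsilon}\,\min\{1,\gamma\sqrt s\}\le8\sqrt{Me^\epsilon}\,G(s).$$

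Choose $w=1/(64Me^\epsilon L)$ and $\beta=L^{-1/2}$. By Lemma 3.4(1),

$$\sum_v\omega_vD_{P_v}(w)\ge\sum_v\omega_vI(P_v)-\beta\,G(s).$$

We have $\beta\le2d/3$ and

$$\frac1L\log\frac1{w\beta}\le\frac{2B+\frac32\log L}{L}\le2d^2+\tfrac32\beta\le1.4\,d.$$

Apply Lemma 3.5(1) and take the supremum over mixtures. This yields

$$r_T(K)\ge T\big(1-\tfrac23d-3.4\,d\big)\big(1-\tfrac23d\big)G(s)\ge(1-5d)\,TG(s).\qquad∎$$

The same lemmas cover small classes.

**Corollary 3.6.** *For every $\epsilon$-private kernel and every $K\ge2$,*

$$\tfrac1{800}\min\{T,\gamma\sqrt{T\log K}\}\le r_T(K)\le R_T(K)\le2e^{\epsilon/2}\gamma\sqrt{T\log K}.$$

*Proof.* For the lower bound, insert the ensemble of Lemma 3.4(3) into Lemma 3.5(2), and note that $(1-2^{-1/2})/224>1/800$. For the upper bound, Lemma 3.4(1) at $w=1$ and Lemma 3.4(2) give $I(P)\le2\gamma\sqrt{e^\epsilon J(P)}$. Hence $G(s)\le2\gamma\sqrt{e^\epsilon s}$. ∎

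In particular, the worst-case regret is sublinear in $T$ exactly when the distributions $W(\cdot|y)$ are linearly independent.

### 3.2. Randomized response

Let $W=\mathcal K_\eta$, and put

$$N=\min\{M,K\},\qquad \zeta=\frac{\sqrt{bs}}{c}.$$

The constants below come from the function

$$g(u)=u(u-1-\log u)\ \text{ on }[0,1],\qquad g(u)=0\ \text{ for }u\ge1.$$

It is nonnegative, continuous, and continuously differentiable on $(0,\infty)$. Its maximizer $u_*=0.2031\ldots$ solves $\log(1/u)=2(1-u)$. Set

$$\rho=g(u_*)=u_*(1-u_*)=0.1619\ldots,\qquad\kappa=\sqrt{8\rho}=1.138\ldots\tag{4}$$

**Theorem 3.7.** *For all $M,K\ge2$, $T\ge1$ and $0<\eta<(M-1)/M$,*

$$\frac{\Psi}{1400}\le r_T(K)\le R_T(K)\le3\Psi,\qquad \Psi=\min\Big\{T\log N,\ \frac{\log K}{c}+T\log(1+\zeta)\Big\}.\tag{5}$$

*Moreover,*

$$R_T(K)\le TG(s)\le\frac{2\log K+\kappa\sqrt{b\,T\log K}}{c}.\tag{6}$$

For $\log K\le T$, the bound (6) removes the factor $\log(MT)$ from (1). It also returns to the noiseless order $\log K$ as $\eta\to0$.

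*Proof of Theorem 3.7 (Upper Bound).* Predicting uniformly, or averaging the hypotheses, gives $R_T(K)\le T\log N$.

Let $\phi(u)=u\log u$ and $\alpha=b/(Mc)$. Then

$$I(P)=\sum_y\big[\mathbb E\phi(P[y])-\phi(\bar P[y])\big],\qquad J(P)=c\sum_y\big[\mathbb E\phi(P[y]+\alpha)-\phi(\bar P[y]+\alpha)\big].$$

For $a>0$, let $g_a(u)=a\,g(u/a)$. On $(0,a)$ we have $g_a''(u)=2/a-1/u$, which cancels the singularity of $\phi''$. The function

$$\phi(u)+g_a(u)-(2+2\alpha/a)\,\phi(u+\alpha)$$

is concave on $[0,\infty)$. Indeed, $(\phi+g_a)''$ equals $2/a$ for $u<a$ and $1/u$ for $u>a$. In both cases it is at most $(2+2\alpha/a)/(u+\alpha)$. Jensen's inequality and $g_a\ge0$ now give

$$I(P)\le\frac{2+2\alpha/a}{c}\,J(P)+\sum_yg_a(\bar P[y]).$$

Write $\theta=Ma$. Since $g_a\le\rho a$, the last sum is at most $\rho\theta$. Since $g_a(u)\le u\log(1+a/u)$, concavity of the logarithm also bounds it by $\log(1+\theta)$. Therefore

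$$G(s)\le\frac{2s}{c}+\frac{2\zeta^2}{\theta}+\min\{\rho\theta,\log(1+\theta)\}\qquad\text{for all }\theta>0.$$

The choice $\theta=\zeta\sqrt{2/\rho}$ proves (6). The choice $\theta=2\zeta+\zeta^2$, together with $2\zeta/(2+\zeta)\le\log(1+\zeta)$, gives $G(s)\le2s/c+3\log(1+\zeta)$. This proves the upper bound in (5). ∎

*Proof of Theorem 3.7 (Lower Bound).* For zero-sum $v$ we have $\|v\|_W^2=c^2M\|v\|_2^2/b$.

Given $2\le n\le N$, take $n$ disjoint blocks of $\lfloor M/n\rfloor\ge M/(2n)$ labels each. Let $P$ be the uniform distribution on a uniformly chosen block. Joint convexity of KL gives $J(P)\le cI(P)=c\log n$. Also $\mathbb E\|P-\bar P\|_2^2\le2n/M$, so (3) gives $J(P)\le ns/\zeta^2$. Finally,

$$D_P(K^{-1/2})\ge D_P(n^{-1/2})=-\log\Big(n^{-1/2}+\frac{1-n^{-1/2}}{n}\Big)\ge-\log\big(\tfrac54n^{-1/2}\big)\ge\frac{\log n}{6}.$$

With $n=N$, Lemma 3.5(2) yields

$$r_T(K)\ge\tfrac1{336}\min\{T\log N,\ L/c\}.\tag{7}$$

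We claim that also

$$r_T(K)\ge\tfrac1{1000}\,T\min\{\log N,\ \log(1+\zeta)\}.\tag{8}$$

If $\zeta>2$, take $n=\min\{N,\lceil1+\zeta\rceil\}\le\zeta^2$. Then $J(P)\le s$, and Lemma 3.5(2) gives (8).

If $\zeta\le2$, consider a vector with $\lfloor M/2\rfloor$ entries $+1$, as many entries $-1$, and any remaining entry zero. It shows that $\gamma\sqrt s\ge\sqrt{2/3}\,\zeta\ge0.8\,\zeta$. Since $\min\{1,0.8\,\zeta\}\ge0.8\log(1+\zeta)$ in this range, Corollary 3.6 gives (8).

Combining (7) and (8) shows that $\Psi\le1336\,r_T(K)$. ∎

We next identify the leading constant. The proof is in Appendix B.

**Theorem 3.8.** *If $\zeta\le1/4$, then*

$$\frac{M-1}{M+1}\,\kappa\zeta\le G(s)\le\kappa\zeta+\frac{2s}{c}.$$

*If $M=2$, $A=\eta(1-\eta)/(1-2\eta)^2$ and $As\le1/50$, then*

$$\kappa\sqrt{As}\le G(s)\le\kappa\sqrt{As}+(2A+3)s.$$

*Consequently, for $M=2$ and fixed $\eta$, as $K\to\infty$ and $T/\log K\to\infty$, both $r_T(K)$ and $R_T(K)$ equal*

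$$(\kappa+o(1))\,\frac{\sqrt{\eta(1-\eta)\,T\log K}}{1-2\eta}.$$

Algorithm 1 solves a concave program in each round and controls an expectation. The next result, proved in Appendix C, uses explicit updates and allows the comparator to be chosen after the game.

**Theorem 3.9.** *Let $|\mathcal F|=K$, $\delta\in(0,1)$ and $\Lambda=\log(K^2/\delta)$. Under $\mathcal K_\eta$, there is a predictor using $O(KM)$ operations per round such that, against any adaptive Nature, with probability at least $1-\delta$,*

$$\max_{p\in\mathcal F}\mathrm{Reg}_T(p)\le\frac{21\sqrt{T\Lambda}+8\Lambda\log M}{c}.$$

### 3.3. General class $\mathcal F$ via covering

We use the stochastic sequential covers of Wu et al. (2022; 2023). Let $\mathbf x^T\sim\nu$, and let $\mathcal G$ be a finite set of maps from feature sequences to $\Delta(\mathcal Y)$. Call $\mathcal G$ an *$(\alpha,\delta)$-cover* of $\mathcal F$ if, with probability at least $1-\delta$, each $p\in\mathcal F$ has some $q\in\mathcal G$ with $\mathsf{TV}(p(\mathbf x_t),q(\mathbf x^t))\le\alpha$ for all $t\le T$.

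**Corollary 3.10.** *Let $\mathcal G$ be such a cover and $\Lambda=\log(|\mathcal G|^2/\delta)$. Under $\mathcal K_\eta$, some predictor satisfies, for arbitrary labels and with probability at least $1-2\delta$,*

$$\sup_{p\in\mathcal F}\mathrm{Reg}_T(p)\le M\alpha T+\frac{21\sqrt{T\Lambda}+8\Lambda\log M}{c}.$$

*Proof.* Treat the prefix $\mathbf x^t$ as the feature, and apply Theorem 3.9 to the hypotheses $q'=(q+\alpha)/(1+M\alpha)$ for $q\in\mathcal G$. If $q$ covers $p$, then $p(\mathbf x_t)[y]\le(1+M\alpha)\,q'(\mathbf x^t)[y]$ for all $t$ and $y$. Hence $\mathrm{Reg}_T(p)\le\mathrm{Reg}_T(q')+M\alpha T$. ∎

For fixed $M$ and $\eta$, covers with $\log|\mathcal G|=\tilde O(\alpha^{-d})$ give regret $\tilde O(T^{(d+1)/(d+2)})$. Wu et al. (2023, Example 3.16) obtain this rate for well-specified labels.

## 4. Discussion and Extension

For large finite classes, one function of the kernel determines both the well-specified KL-risk and the regret under arbitrary labels. This is a statement about the worst class of a given size, and the two quantities may differ for a particular class.

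Two questions remain. For fixed $K$, we determine the risk under randomized response only up to universal constants. For general kernels with $\log K$ comparable to or smaller than $\epsilon+\log M$, the lower bound of Theorem 3.1 is vacuous. There Corollary 3.6 is tight up to constants when $\epsilon=O(1)$ and $T\ge\gamma^2\log K$, but we do not have a formula for the remaining range.

## A. Proofs of Lemmas 3.3, 3.4 and 3.5

*Proof of Lemma 3.3.* Up to a linear term, $\mathcal A=H(Y)+\lambda H(U,Z)-\lambda H(Z)$. For laws $\nu,\nu'$ on a finite set, the right derivative of $H((1-\tau)\nu+\tau\nu')$ at $\tau=0$ is

$$-\sum_i\nu'[i]\log\nu[i]-H(\nu)\in(-\infty,+\infty].$$

Move $\mu$ toward the point mass at $(k,y)\in\Omega$. The derivative of $H(Z)$ is finite, because $W$ is positive. The derivative of $\mathcal A$ therefore equals the left side of (2) minus $\mathcal A(\mu)$. It is $+\infty$ if $\mu_Y[y]=0$ or if some $\mu(k|z)=0$.

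By maximality, this derivative is at most zero. That proves the positivity claims and bounds the left side of (2) by $\mathcal A(\mu)$. Let $P$ be the conditional law of $Y$ given $U$, and let $\mu_U$ be the law of $U$. Then

$$\mathcal A(\mu)=I(P)-\lambda J(P)-\mathbb E\,\mathsf{KL}(P,f_U)-\lambda\,\mathsf{KL}(\mu_U,\pi)\le\psi.\qquad∎$$

*Proof of Lemma 3.4.* (1) The function $D_P$ is convex and nonnegative and vanishes at $1$, so it is nonincreasing. For each $y$ with $\bar P[y]>0$, apply Jensen's inequality under the law reweighted by $P[y]/\bar P[y]$. This gives

$$I(P)-D_P(w)=\sum_y\mathbb E\Big[P[y]\log\Big(1-w+w\frac{P[y]}{\bar P[y]}\Big)\Big]\le\sum_y\bar P[y]\log\Big(1+\frac{w\operatorname{Var}P[y]}{\bar P[y]^2}\Big).$$

Conclude with $\log(1+u)\le\sqrt u$.

(2) Since $\operatorname{Var}P[y]\le\bar P[y]$, the Cauchy–Schwarz inequality gives $\Sigma(P)\le\sqrt M$. Suppose $\gamma<\infty$, and let $\Gamma$ be a centered Gaussian vector with the covariance of $P$. Its coordinates sum to zero almost surely. A standard normal variable has absolute mean above $1/\sqrt2$, so

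$$\Sigma(P)\le\sqrt2\,\mathbb E\|\Gamma\|_1\le\gamma\sqrt{2\,\mathbb E\|\Gamma\|_W^2}=\gamma\sqrt{2\,\mathbb E\|P-\bar P\|_W^2}\le2\gamma\sqrt{e^\epsilon J(P)}.$$

The last step uses (3).

(3) By compactness, some zero-sum $v$ has $\|v\|_1=2$ and $\|v\|_W=2/\gamma$. Its positive and negative parts $v_+,v_-$ are distributions with disjoint supports. Let $\theta=\min\{1,\gamma\sqrt s\}$, and let $P$ equal $v_-$ or $v_-+\theta v$, each with probability $1/2$. By (3), $J(P)\le\theta^2/(2\gamma^2)\le s$. The event $P=v_-$ alone contributes

$$-\tfrac12\log\big(1-(1-w)\theta/2\big)\ge(1-w)\theta/4$$

to $D_P(w)$. ∎

*Proof of Lemma 3.5.* Fix a mixture, and write $\bar J=\sum_v\omega_vJ(P_v)$ and $\bar D=\sum_v\omega_vD_{P_v}$.

**The hard class.** A feature is a tuple $\mathbf x=(V,P^1,\dots,P^K)$. Here $V\sim\omega$ and, given $V$, the $P^k$ are independent copies of $P_V$. Features are i.i.d. across rounds, and the hypotheses are $p_k(\mathbf x)=P^k$. Draw the true index $U$ uniformly from $[K]$.

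Let $\pi_t$ be the posterior of $U$ given $(\mathbf x^{t-1},z^{t-1})$, and put $w_t=\pi_t(U)$. The new feature $\mathbf x_t$ is independent of $U$ and the past. The Bayes-optimal prediction under KL loss is thus $\sum_k\pi_t(k)P_t^k$.

Condition on $U,\pi_t,V_t$ and $P_t^U$, and average over the other $P_t^k$. Convexity of KL in its second argument shows that the Bayes risk in round $t$ is at least $\mathbb E\bar D(w_t)$. Since $\bar D$ is nonnegative and nonincreasing,

$$r_T(K)\ge\bar D(w)\sum_{t=1}^T\Pr[w_t\le w]\qquad\text{for all }w\in[0,1].\tag{9}$$

**The posterior.** Define

$$\ell_t(k)=\prod_{i<t}\frac{(WP_i^k)[z_i]}{(W\bar P_{V_i})[z_i]},\qquad S_t=\frac1K\sum_k\ell_t(k),$$

so that $Kw_t=\ell_t(U)/S_t$. Consider the reference law with the same features and with $z_i\sim W\bar P_{V_i}$. The variable $S_t$ is the likelihood ratio of $(\mathbf x^{t-1},z^{t-1})$ against this law. Consequently, under the actual law,

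$$\Pr[S_t\le\beta]\le\beta,\qquad\mathbb E\log S_t\ge0.$$

Also, $\log\ell_t(U)$ is a sum of $t-1$ independent copies of a variable $\iota$ with $\mathbb E\iota=\bar J$, $\mathbb Ee^{-\iota}=1$ and $\iota\le\epsilon$.

Let $\chi(u)=u-1+e^{-u}$. We use the inequality

$$\chi(u)\ge\frac{u^2}{2+\max\{u,0\}}.\tag{10}$$

For $u\le0$, it follows from the exponential series. For $u\ge0$, it is equivalent to $u-2+(2+u)e^{-u}\ge0$. This expression vanishes at zero and has derivative $1-(1+u)e^{-u}\ge0$. By (10),

$$\mathbb E\iota^2\le(2+\epsilon)\,\mathbb E\chi(\iota)=(2+\epsilon)\bar J.$$

**Part (1).** Put $h=\log(1/(w\beta))$, $\sigma^2=(2+\epsilon)/L$ and $\tau=(t-1)/T$. If $w_t>w$, then $S_t\le\beta$ or $\log\ell_t(U)>L-h$. The variable $\log\ell_t(U)$ has mean at most $\tau L$ and variance at most $(2+\epsilon)L$. Chebyshev's inequality gives

$$\Pr[w_t>w]\le\beta+\min\Big\{1,\frac{\sigma^2}{(1-h/L-\tau)_+^2}\Big\}.$$

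The right side is nondecreasing in $\tau$, so its average over $t$ is at most its integral over $\tau\in[0,1]$. Since $\int_0^\infty\min\{1,\sigma^2/u^2\}\,du=2\sigma$, that integral is at most $\beta+h/L+2\sigma$. Now apply (9).

**Part (2).** Use the mixture with weight $\frac1{28}\min\{1,s/J(P)\}$ on $P$ and the remaining weight on a constant ensemble. Then $T\bar J\le L/28$. All posterior probabilities are positive, so $\mathbb E[1/w_t]=K$. It follows that

$$\mathbb E\chi(\log(Kw_t))=\mathbb E\log(Kw_t)\le(t-1)\bar J\le L/28.$$

The function $\chi$ is nonnegative, and it is increasing on $[0,\infty)$. Since $L/2>1/3$, (10) gives $\chi(L/2)\ge L/14$. Markov's inequality now yields $\Pr[w_t>K^{-1/2}]\le1/2$. Apply (9) with $w=K^{-1/2}$. ∎

## B. Proof of Theorem 3.8

If $X$ equals $a$ with probability $u_*$ and is zero otherwise, then (4) gives

$$\mathbb E\phi(X)-\phi(\mathbb EX)=a\,u_*\log(1/u_*)=2\rho a,\qquad\operatorname{Var}X=\rho a^2.\tag{11}$$

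**General $M$.** The upper bound is (6). For the lower bound, round $(M-1)u_*$ randomly to an adjacent integer, preserving its mean. Choose a uniformly random subset of $[M-1]$ of that size. Each label in $[M-1]$ is selected with probability $u_*$, and the size has variance at most $1/4\le2\rho$.

Let $a=\zeta\sqrt{2/\rho}/(M+1)$. Let $P$ put mass $a$ on each selected label and the remaining mass on label $M$. This is a distribution because $\zeta\le1/4$. By (3) and (11),

$$J(P)\le\frac{c^2M}{2b}(M+1)\rho a^2\le s,\qquad I(P)\ge2(M-1)\rho a=\frac{M-1}{M+1}\kappa\zeta.$$

**Binary labels.** Identify $P$ with $X=P[1]$. Let $F(u)=\phi(u)+\phi(1-u)$ and $\tilde F(u)=F(\eta+cu)$. Then

$$I(P)=\mathbb EF(X)-F(\mathbb EX),\qquad J(P)=\mathbb E\tilde F(X)-\tilde F(\mathbb EX),$$

and

$$F''(u)=\frac1{u(1-u)},\qquad\tilde F''(u)=\frac1{A+u(1-u)}.$$

Set $a=\sqrt{2As/\rho}\le1/2$. The variable in (11) has $J(P)\le\rho a^2/(2A)=s$ and $I(P)\ge2\rho a=\kappa\sqrt{As}$. This proves the lower bound.

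For the upper bound, let $\lambda=2A/a+2A+3$. We claim that

$$F(u)+g_a(u)+g_a(1-u)-\lambda\tilde F(u)$$

is concave on $[0,1]$. It is continuous, continuously differentiable in the interior, and symmetric about $1/2$. On $(0,a)$, its second derivative is nonpositive because

$$\big(A+u(1-u)\big)\Big(\frac1{1-u}+\frac2a\Big)\le2A+\frac{2A}{a}+u+2\le\lambda.$$

On $(a,1/2)$, it is nonpositive because $1+A/(u(1-u))\le1+2A/a\le\lambda$. This proves the claim.

At most one of $g_a(u)$ and $g_a(1-u)$ is nonzero, so their sum lies in $[0,\rho a]$. Jensen's inequality gives $I(P)\le\lambda J(P)+\rho a$. Hence

$$G(s)\le\lambda s+\rho a=\kappa\sqrt{As}+(2A+3)s.$$

The asymptotic statement follows from Theorem 3.1. ∎

## C. Proof of Theorem 3.9

The predictor combines an unbiased noise correction with two familiar devices. It averages a likelihood ratio with one before taking its logarithm (see van de Geer, 2000). It also biases its update upward to obtain a deviation bound (compare Auer et al., 2002).

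Put

$$\theta=\sqrt{\Lambda/T},\qquad B=2\log(1+M/\theta),\qquad\beta=c\min\{\theta/6,\,1/(4B)\}.$$

Start with uniform $\pi_1$. In round $t$, let $q_t=\sum_k\pi_t(k)p_k(\mathbf x_t)$ and predict $\hat p_t=(q_t+\theta/M)/(1+\theta)$. Compute

$$r_{t,k}(y)=\frac{p_k(\mathbf x_t)[y]}{q_t[y]+\theta/M},\qquad h_{t,k}(y)=2\log(1+r_{t,k}(y))-2\sum_j\pi_t(j)\log(1+r_{t,j}(y)),$$

$$\hat h_{t,k}=\frac1c\Big(h_{t,k}(z_t)-\frac bM\sum_yh_{t,k}(y)\Big),\qquad\pi_{t+1}(k)\propto\frac{\pi_t(k)}{1-\beta\hat h_{t,k}}.$$

**The scores.** For each $y$ we have $\sum_k\pi_t(k)r_{t,k}(y)\le1$. Jensen's inequality and the inequality of arithmetic and geometric means give

$$h_{t,k}(y)\ge2\log\frac{1+r_{t,k}(y)}2\ge\log r_{t,k}(y).\tag{12}$$

Also $|h_{t,k}(y)|\le B$. Under $k\sim\pi_t$, the variable $h_{t,k}(y)$ has mean zero. Its second moment is at most $4$, because $\log^2(1+r)\le r$.

It follows, whatever $z_t$ is, that $|\hat h_{t,k}|\le2B/c$. Moreover, under $k\sim\pi_t$ the variable $\hat h_{t,k}$ has mean zero and second moment at most $16/c^2$.

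**The weights.** We have $|\beta\hat h_{t,k}|\le1/2$, and $(1-u)^{-1}\le1+u+2u^2$ for $u\le1/2$. Each normalizing constant in the update is therefore at most $1+32\beta^2/c^2$. From $\pi_{T+1}(k)\le1$ we obtain

$$\prod_{t=1}^T(1-\beta\hat h_{t,k})\ge K^{-1}e^{-32\beta^2T/c^2}.\tag{13}$$

**The deviation bound.** The form of $\mathcal K_\eta$ gives $\mathbb E_t\hat h_{t,k}=h_{t,k}(y_t)$. By (12) and $1-u\le e^{-u}$,

$$\mathbb E_t\big[r_{t,k}(y_t)^\beta(1-\beta\hat h_{t,k})\big]\le1.$$

The product of these nonnegative factors over $t$ thus has expectation at most one. By Markov's inequality and a union bound, with probability at least $1-\delta$ the product is at most $K/\delta$ for every $k$. On that event, (13) gives

$$\mathrm{Reg}_T(p_k)=T\log(1+\theta)+\sum_t\log r_{t,k}(y_t)\le T\theta+\frac\Lambda\beta+\frac{32\beta T}{c^2}.$$

Finally, $B\le2\log M+2/\theta$, so $\Lambda/\beta\le(14\sqrt{T\Lambda}+8\Lambda\log M)/c$. The other two terms sum to at most $(1+16/3)\sqrt{T\Lambda}/c$. ∎
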